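# Approximating Influence Diagrams with Unconstrained Submodel Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Marinescu, and Dechter (2021) compute the maximum expected utility (MEU) of an influence diagram in time exponential in the largest constrained treewidth of its submodels. This width can grow linearly even when the underlying graph is almost a path. We show that, for nonnegative utilities, bounded *ordinary* treewidth of the submodels and bounded domains suffice for a fully polynomial randomized approximation scheme. Observations shared by the decisions of a submodel contribute no informational arcs to this treewidth, however many there are. The scheme extends to any number of stages linked through hidden variables, and it also returns a near-optimal strategy. The main tool replaces a sum over exponentially many observation vectors by polynomially many weighted scenarios, with a small relative error. We also show that exact evaluation in this setting is #P-hard, and that bounded treewidth alone permits no useful approximation once there are two stages.

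## Introduction

An influence diagram (ID) (Howard and Matheson 1981) describes a sequential decision problem by a directed graph over chance variables, decisions, and utility functions. A limited memory influence diagram (LIMID) (Lauritzen and Nilsson 2001) allows the decision maker to forget. In both models, the task is to find the MEU and a strategy that attains it.

Exact algorithms eliminate hidden variables before decisions, and decisions before the observations on which they depend (Jensen, Jensen, and Dittmer 1994; Pralet, Schiex, and Verfaillie 2006). Lee, Marinescu, and Dechter (2021) split a diagram into a tree of submodels. Their Theorem 2 bounds time and space by an exponential in $w_s$, the largest constrained treewidth of a submodel. The ordering constraint is costly, since a single hidden chain turns all adjacent observations and decisions into a clique. Their variational bounds avoid this cost but carry no guarantee on the gap. Exact methods based on beliefs (Hansen 2021) or integer programming (Parmentier et al. 2019; Terho et al. 2026) have no polynomial worst-case bound.

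The strongest general approximation result that we know is due to Mauá, de Campos, and Zaffalon (2012). It extends the scheme of de Campos (2011) for marginal MAP (MMAP), and gives a relative error $\varepsilon$ in polynomial time when domains and treewidth are bounded. That treewidth includes all informational arcs, so each decision can observe only a bounded number of variables. Belief grids (Lovejoy 1991) handle long histories but enumerate the observations and actions of each stage. Sparse sampling (Kearns, Mansour, and Ng 2002) has additive error, enumerates actions, and is exponential in the horizon.

A separate line of work concerns approximate counting. Arenas et al. (2021a, 2021b) gave a fully polynomial randomized approximation scheme (FPRAS) for the number of words or trees accepted by a nondeterministic automaton. They maintain samples that are accurate for all continuations at once. We borrow this idea and implement it with sensitivity sampling (Karp, Luby, and Madras 1989; Langberg and Schulman 2010) and the merge-and-reduce method for coresets (Har-Peled and Mazumdar 2004).

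**Contribution:** We replace the constrained treewidth in the theorem of Lee et al. by ordinary treewidth, at the price of a relative error $\varepsilon$ (Corollary 1). This follows from an FPRAS for multi-stage diagrams over what we call *staged trees* (Theorem 1). The result contains the scheme of Mauá et al. It is also polynomial on families for which both their width and $w_s$ are linear in the number of variables. For a single stage, an additive guarantee would follow from plain sampling and an MMAP approximation. The relative guarantee needs more, since an exponentially rare set of observations may carry all the utility. We obtain it from a cut inequality that holds for any alternation of sums and maximizations. Theorem 2 gives limits on further improvement.

## Background

### Influence Diagrams

A diagram $\mathcal M$ has chance variables $\mathbf X$, decisions $\mathbf D$, conditional probability functions $\mathbf P$, and additive utility functions $\mathbf U$. All numbers are rational, and **all utilities are nonnegative**. We write $\Omega_{\mathbf S}$ for the set of assignments to variables $\mathbf S$. A strategy gives each decision $D$ a policy $\Omega_{\mathrm{pa}(D)}\to\Omega_D$. We call $\hat a$ a *$\theta$-approximation* of $a\ge0$ if $e^{-\theta}a\le\hat a\le e^\theta a$.

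A *stage sequence* consists of disjoint sets $\mathbf O_1,\dots,\mathbf O_T\subseteq\mathbf X$ and a partition $\mathbf D_1,\dots,\mathbf D_T$ of $\mathbf D$ such that every $D\in\mathbf D_t$ observes $\mathbf O_1\cup\dots\cup\mathbf O_t$. The other parents of $D$ are *private* and are denoted by $\mathrm{pr}(D)$. Every LIMID has a stage sequence with $T=1$. Under perfect recall, earlier decisions are functions of earlier observations. We may therefore delete the arcs between decisions, after which the usual stages have no private parents.

We treat private parents by the common-information method (Nayyar, Mahajan, and Teneketzis 2013). If $\mathrm{pr}(D)=\emptyset$, let $Z_D=D$. Otherwise, let $Z_D$ be a new variable ranging over the maps $\Omega_{\mathrm{pr}(D)}\to\Omega_D$, and add the indicator of $D=Z_D(\mathrm{pr}(D))$ to $\mathbf P$. Let $\mathbf Z_t=\{Z_D:D\in\mathbf D_t\}$. The *variables of stage $t$* are $\mathbf O_t\cup\mathbf Z_t$. All remaining variables form the *hidden* set $\mathbf H$.

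A strategy is now a choice of each $\mathbf Z_t$ as a function of $\mathbf O_1,\dots,\mathbf O_t$. Maximizing these functions from last to first gives

$$\mathrm{MEU}=\sum_{\mathbf O_1}\max_{\mathbf Z_1}\cdots\sum_{\mathbf O_T}\max_{\mathbf Z_T}\sum_{\mathbf H}\Big(\prod_{P\in\mathbf P}P\Big)\Big(\sum_{U\in\mathbf U}U\Big).\tag{1}$$

The *primal graph* joins two variables if they occur in the same function of Eq. (1). Informational arcs from the sets $\mathbf O_t$ to the decisions that share them create no edges.

### Tree Decompositions

A tree decomposition assigns a cluster of variables $\chi(v)$ to each node $v$ of a tree. Every scope lies in some cluster, and the clusters containing any given variable form a nonempty connected subtree. Our trees are rooted and have at most two children per node, which can be arranged by duplicating clusters.

We write $u\preceq v$ if $u$ lies in the subtree rooted at $v$. The separator $\mathbf S_v$ is the intersection of $\chi(v)$ with the parent cluster, and is empty at the root. The *interior* of $v$ is

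$$\mathbf I_v=\Big(\bigcup_{u\preceq v}\chi(u)\Big)\setminus\mathbf S_v.$$

We use the following properties of the submodel-trees of Lee et al. (their Eq. (20) and Algorithm 1). Fixing the interface variables of a submodel gives a smaller diagram, whose utility functions include the incoming messages. The MEU of that diagram is one entry of the outgoing message, and the final constant messages add up to the overall MEU. Under perfect recall, each submodel has a single stage.

## Staged Tree Decomposition

### Staged Trees

We keep only one ordering constraint: the decisions already made must be separated from the later stages.

**Definition 1.** *A staged tree is a tree decomposition of the primal graph with distinct nodes $\rho_1\preceq\dots\preceq\rho_T$, where $\rho_T$ is the root, such that for every $t$:*

1. *$\mathbf Z_1\cup\dots\cup\mathbf Z_t\subseteq\mathbf I_{\rho_t}\cup\mathbf S_{\rho_t}$;*
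2. *$\mathbf I_{\rho_t}$ contains no variable of a stage after $t$.*

*Stage $t$ is local if $\mathbf O_t\subseteq\mathbf I_{\rho_t}\cup\mathbf S_{\rho_t}$. Otherwise it is a look-ahead stage.*

Hidden variables may lie anywhere, and the observations and decisions of one stage may be interleaved freely. When $T=1$, every tree decomposition is staged and its only stage is local.

**Definition 2.** *Let $\tau(v)$ be the first $t$ with $v\preceq\rho_t$. A variable of $\mathbf S_v$ is open at $v$ if it is hidden or belongs to a stage after $\tau(v)$. Node $v$ is active if $\mathbf I_v\not\subseteq\mathbf H$. The parameters of a staged tree are:*

- *$K$, the largest number of assignments to a cluster;*
- *$B\ge1$, the largest number of assignments to the open variables of an active node;*
- *$r$, the number of look-ahead stages.*

**Theorem 1.** *Let an ID or LIMID with nonnegative utilities be given with a staged tree, let $N$ be the input length, and let $0<\varepsilon,\delta\le1/2$. There is a randomized algorithm with time and space*

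$$\big(K\,(N/\varepsilon)^{B}\big)^{O(r+1)}\log(1/\delta)\tag{2}$$

*that, with probability at least $1-\delta$, returns an $\varepsilon$-approximation of the MEU and a deterministic strategy of expected utility at least $e^{-\varepsilon}\mathrm{MEU}$. The strategy is a program that evaluates any policy within the same bound.*

The constant in the exponent is absolute. In particular, it does not depend on the number of stages, or on the number of observations and decisions in a stage. Multiplying the estimate by $e^\varepsilon$ gives, with the same probability, an upper bound within a factor $e^{2\varepsilon}$ of the MEU.

For a submodel-tree, view each submodel as one stage whose set $\mathbf O_1$ consists of the chance variables observed by all its decisions. Its *unconstrained width* is the treewidth of the graph in which the scopes of its functions and incoming messages, and the sets $\{D\}\cup\mathrm{pr}(D)$, are cliques.

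**Corollary 1.** *Consider a submodel-tree with nonnegative utilities and domain sizes at most $k\ge2$.*

1. *If every submodel has unconstrained width at most $w$, an $\varepsilon$-approximation of the MEU can be computed with probability $1-\delta$ in time $(N/\varepsilon)^{O(k^{w+1})}\log(1/\delta)$.*
2. *Under perfect recall, suppose the submodels are given with decompositions of width at most $w$ and at most $h$ open variables per active node. Then the time is $k^{O(w+1)}(N/\varepsilon)^{O(k^h)}\log(1/\delta)$. Constrained elimination orders give $w\le w_s$ and $h=0$.*

Thus, under perfect recall, the single-exponential dependence on $w_s$ is retained as a special case. The next example shows how much smaller the unconstrained width can be.

**Example 1.** *A hidden binary chain $X_1\to\dots\to X_n$ has a binary sensor $O_i$ on each $X_i$. After reading all sensors, the decision maker chooses binary repairs $D_1,\dots,D_n$. A hidden outcome bit $Y_i$ depends on $(Y_{i-1},X_i,D_i)$, and the utility depends on $Y_n$. Every sensor is relevant to every repair, and eliminating the hidden chain joins the sensors in a clique. Hence $w_s\ge n-1$, and the treewidth with informational arcs is at least $n$. However, the clusters*

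$$\{X_i,O_i,Y_{i-1}\},\quad\{X_i,D_i,Y_{i-1},Y_i\},\quad\{X_i,X_{i+1},Y_i\}$$

*form a path of width $3$, with $K=16$, $B=4$, and $r=0$.*

**Example 2.** *Repeat Example 1 for $T$ stages with perfect recall, making the last outcome of each stage a parent of the first hidden variable of the next. Concatenating the paths leaves $K$, $B$, and $r$ unchanged. Now give each $X_i$ of every stage its own binary forecast, with all forecasts observed before the first decision. Then $r=1$, and the bound (2) is still polynomial in $n$, $T$, and $1/\varepsilon$.*

**Example 3.** *Let the observations be a uniform word, and let the decisions choose a run of a nondeterministic automaton. A chain of hidden bits checks that the run is valid and accepting. The MEU is the fraction of words accepted, $K$ is polynomial, and $B=2$. Theorem 1 therefore includes the counting result of Arenas et al. (2021a), and a deterministic version would derandomize that result.*

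### Product Models

A *product model* $\mathcal Q$ is a staged tree with a nonnegative function $\psi_v$ on each cluster. Its value is given by Eq. (1) with the integrand replaced by $\prod_v\psi_v$. Let $m$ be the number of nodes. For product models, $N$ denotes any bound on $m$, the number of variables, the domain size of each hidden variable, and the bit length of each entry of each $\psi_v$.

We first remove the additive utilities. Mauá et al. (2012) use a similar device.

**Lemma 1 (Product Form).** *The MEU is the value of a product model with parameters at most $8K$, $2B$, and $r$, whose size parameter is polynomial in the input length.*

*Proof.* Assign each function to one cluster containing its scope. Let $p_v$ be the product of the probability functions assigned to $v$, and let $u_v$ be the sum of its utility functions. Add a hidden bit $F_v$ to the clusters of $v$ and its parent, and fix the root's bit to $1$. With $c$ ranging over the children of $v$, define

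$$\psi_v=\begin{cases}p_v&\text{if }F_v=\sum_cF_c,\\ p_vu_v&\text{if }F_v=1\text{ and }\sum_cF_c=0,\\0&\text{otherwise.}\end{cases}$$

A setting of the bits contributes only if its ones form a path from the root to some node $v$. It then contributes $u_v\prod_up_u$. Summing over the bits gives the integrand of Eq. (1). Each cluster gains at most three bits and each separator gains one. The active nodes and the conditions of Definition 1 are unchanged. □

We write $\mathcal Q|x$ for the model obtained by substituting an assignment $x$ and deleting its variables. This preserves Definition 1 and increases no parameter. For $s\in\Omega_{\mathbf S_v}$, the *restriction* $\mathcal Q[v,s]$ keeps the functions $\psi_u$ with $u\preceq v$, substitutes $s$, and eliminates $\mathbf I_v$ by the original operators in the original order.

**Lemma 2 (Restrictions).** *$\mathcal Q[v,s]$ is a product model whose parameters $K$ and $B$ are at most those of $\mathcal Q$. Each of its look-ahead stages is a look-ahead stage of $\mathcal Q$.*

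*Proof.* Let $t=\tau(v)$. Since $\mathbf I_v\subseteq\mathbf I_{\rho_t}$, no variable of a later stage remains.

If $t>1$ and $\rho_{t-1}\preceq v$, use the nodes $\rho_1,\dots,\rho_{t-1},v$. The interiors and the values of $\tau$ in the subtree are unchanged, and separators only lose variables. Hence Definition 1 still holds, and local stages remain local.

Otherwise, either $t=1$ or the subtrees of $v$ and $\rho_{t-1}$ are disjoint. By the first condition of Definition 1, $\mathbf I_v$ contains no variable of $\mathbf Z_1,\dots,\mathbf Z_{t-1}$. All remaining observations therefore precede all remaining maximizations, and together they form one local stage.

In neither case does a variable become open or a node become active. □

## Scenario Reduction

Let $\mathbf O$ be the block summed outermost in a product model $\mathcal Q$. This is $\mathbf O_t$ if the earlier stages have been fixed. Let $f(y)$ be the value of $\mathcal Q|y$, so that $\mathcal Q$ has value $\sum_{y\in\Omega_{\mathbf O}}f(y)$.

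For a node $v$, put $\mathbf O^v=\mathbf O\cap\mathbf I_v$. For $s\in\Omega_{\mathbf S_v}$ and $y\in\Omega_{\mathbf O^v}$, the *subtree value* $a_{v,s}(y)$ is the value of $\mathcal Q[v,s]|y$. A *scenario list* is a list of pairs $(y,\omega)$ with weights $\omega>0$.

**Proposition 1.** *Let $\mathbf O\subseteq\mathbf I_\rho\cup\mathbf S_\rho$ and $0<\theta,\delta\le1/2$. Put*

$$\eta=\frac{\theta}{4m},\qquad M=\Big\lceil12K\eta^{-2}\ln\frac{2m|\Omega_{\mathbf O}|}{\delta}\Big\rceil.$$

*There is a randomized algorithm that asks for at most $mK^2M^2$ subtree values at nodes $v\preceq\rho$, each within a factor of $2$, and returns a list $L$ of at most $KM$ scenarios. With probability at least $1-\delta$, the sum $\sum_{(y,\omega)\in L}\omega f(y)$ is a $\theta$-approximation of the value of $\mathcal Q$. The remaining work is polynomial in $N$, $K$, and $M$.*

The parameter $B$ plays no role here. For a single stage, both $f(y)$ and the subtree values are MMAP values. Such a submodel thus reduces, with relative error, to polynomially many MMAP problems on the same tree.

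The proof rests on the following inequality.

**Lemma 3 (Cut Inequality).** *For each node $v$ and each assignment $c$ to $\mathbf O\setminus\mathbf O^v$, there are numbers $b_s\ge0$ such that, for all $y\in\Omega_{\mathbf O^v}$,*

$$\max_s\,a_{v,s}(y)\,b_s\ \le\ f(y,c)\ \le\ \sum_sa_{v,s}(y)\,b_s.\tag{3}$$

*Proof.* Let $\alpha_s$ be the product of the functions in the subtree of $v$, with $s$ and $y$ substituted. Let $\beta_s$ be the indicator of $\mathbf S_v=s$ times the product of the other functions, with $c$ substituted. The integrand is $\sum_s\alpha_s\beta_s$. The function $\alpha_s$ involves only variables of $\mathbf I_v$, and $\beta_s$ involves none of them.

Let $E$ be the sequence of all operators inside $\sum_{\mathbf O}$. Sums and maximizations are monotone and subadditive, so

$$\max_sE[\alpha_s\beta_s]\le f(y,c)\le\sum_sE[\alpha_s\beta_s].$$

Each operator acts on one of the two factors, and the other factor can be pulled out because it is nonnegative. Hence $E[\alpha_s\beta_s]=E_{\rm in}[\alpha_s]\,E_{\rm out}[\beta_s]$, where $E_{\rm in}$ and $E_{\rm out}$ are the subsequences of operators on variables inside and outside $\mathbf I_v$. The first factor is $a_{v,s}(y)$. The second does not depend on $y$, and we take it as $b_s$. □

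*Proof of Proposition 1.* We build a list $L_v$ over $\mathbf O^v$ for each $v\preceq\rho$, from the leaves upward. A *context* for $v$ is an assignment $c$ to $\mathbf O\setminus\mathbf O^v$. For a list $L$ over $\mathbf O^v$, write $\Phi_L(c)=\sum_{(y,\omega)\in L}\omega f(y,c)$.

*Combination.* The set $\mathbf O^v$ is the disjoint union of $\mathbf O\cap(\chi(v)\setminus\mathbf S_v)$ and the sets $\mathbf O^u$ of the children $u$. Form $L'_v$ by combining every assignment to the first set with one entry of each child's list, multiplying the weights. An empty product is $1$. This list has at most $KM^2$ entries $(y_i,\omega_i)$.

*Reduction.* Obtain estimates $\hat a_{si}$ of $a_{v,s}(y_i)$ within a factor of $2$. Let $A_s=\sum_i\omega_i\hat a_{si}$ and $J=\{s:A_s>0\}$. If $J$ is empty, then $\Phi_{L'_v}$ vanishes by Eq. (3), and we let $L_v$ be empty. Otherwise, draw $M$ independent indices from the distribution

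$$p_i=\frac1{|J|}\sum_{s\in J}\frac{\omega_i\hat a_{si}}{A_s}.$$

For each draw $i$, put $(y_i,\omega_i/(Mp_i))$ in $L_v$.

*Error of one reduction.* Condition on $L'_v$ and the estimates, fix a context $c$, and let $\Phi=\Phi_{L'_v}(c)$. The left inequality in Eq. (3) gives $\Phi\ge b_sA_s/2$ for every $s$. The right inequality then gives

$$\omega_if(y_i,c)\le2\sum_{s\in J}\omega_i\hat a_{si}b_s\le4\Phi\sum_{s\in J}\frac{\omega_i\hat a_{si}}{A_s}\le4K\Phi\,p_i.$$

In particular, entries with $p_i=0$ contribute nothing. Thus $\Phi_{L_v}(c)$ is an average of $M$ independent variables in $[0,4K\Phi]$ with mean $\Phi$. By the Chernoff bound,

$$\Pr\big[\,|\Phi_{L_v}(c)-\Phi|>\eta\Phi\,\big]\le2e^{-\eta^2M/(12K)}\le\frac{\delta}{m|\Omega_{\mathbf O}|}.$$

With probability at least $1-\delta$, every reduction is therefore accurate for *every* context.

We also round each new weight to $O(\log(1/\eta))$ significant bits, which costs a further factor $1\pm\eta$. The magnitude of a weight's exponent is at most the sum of the children's bounds plus a polynomial. All numbers therefore have polynomial length.

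*Accumulated error.* Let $m_v$ be the number of nodes in the subtree of $v$. On the event above, we claim that for all contexts $c$,

$$(1-\eta)^{2m_v}\sum_yf(y,c)\le\Phi_{L_v}(c)\le(1+\eta)^{2m_v}\sum_yf(y,c).$$

In $\Phi_{L'_v}(c)$, fix everything except the entry from the first child's list. The fixed part is a context for that child. By induction, we may replace its list by the full sum at the claimed cost. Do the same for the second child, and then include the two factors incurred at $v$. This proves the claim.

Finally, combine $L_\rho$ with all assignments to $\mathbf O\cap\mathbf S_\rho$, which are exactly the contexts for $\rho$. The result follows from $(1-\eta)^{2m}\ge e^{-\theta}$ and $(1+\eta)^{2m}\le e^{\theta}$. □

## Evaluating IDs over Staged Trees

### Representative Histories

For an assignment $x$ to the variables of stages $1,\dots,t$, let $V_t(x)$ be the value of $\mathcal Q|x$. Then $V_0(\emptyset)$ is the value of $\mathcal Q$, and

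$$V_{t-1}(x)=\sum_{y\in\Omega_{\mathbf O_t}}\ \max_{z\in\Omega_{\mathbf Z_t}}V_t(x,y,z).\tag{4}$$

Proposition 1 shortens the sum. To shorten the maximization and limit the number of histories, we use the geometric rounding of de Campos (2011) and Mauá et al. (2012), arranged so that only open variables enter the exponent. Write $G=K(N/\theta)^B$.

**Lemma 4 (Representatives).** *Suppose stages $1,\dots,t$ are local. In deterministic time $G^{O(1)}$ we can compute a set $R_t$ of assignments to these stages with the following property. Given any such assignment $x$, we can in the same time either certify that $V_t(x)=0$, or find $\mathrm{rep}(x)\in R_t$ for which $V_t(\mathrm{rep}(x))$ is a $\theta$-approximation of $V_t(x)$.*

*Proof.* For $v\preceq\rho_t$, let $x_v$ be the part of $x$ that belongs to stages at most $\tau(v)$. Define a table on $\mathbf S_v$ by

$$\mu_v^x(s)=\sum_b\psi_v(b)\prod_{u\text{ child of }v}\mu_u^x(b|_{\mathbf S_u}),\tag{5}$$

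where $b$ ranges over the assignments to $\chi(v)$ that agree with both $s$ and $x_v$. By Definition 1, $x_v$ assigns all non-hidden variables of $\mathbf I_v$. By induction, $\mu_v^x(s)=0$ if $s$ disagrees with $x_v$. Otherwise, it is the product of the functions in the subtree, summed over $\mathbf H\cap\mathbf I_v$.

All variables assigned by $x$ lie in $\mathbf I_{\rho_t}\cup\mathbf S_{\rho_t}$, and no variable of a later stage lies in $\mathbf I_{\rho_t}$. Consequently,

$$V_t(x)=\sum_{\mathbf O_{t+1}}\max_{\mathbf Z_{t+1}}\cdots\sum_{\mathbf O_T}\max_{\mathbf Z_T}\ \sum_s\mu_{\rho_t}^x(s)\,\gamma_s.\tag{6}$$

Here $\gamma_s$ is the product of the functions outside the subtree with $s$ substituted, summed over their remaining hidden variables, times the indicator that the later-stage variables agree with $s$. It is nonnegative and independent of $x$.

Define $\tilde\mu_v^x$ by Eq. (5), rounding each positive entry down to an integer power of $1+\theta/m$ at every node. Then $\tilde\mu_v^x\le\mu_v^x\le e^\theta\tilde\mu_v^x$. The right side of Eq. (6) is monotone and homogeneous in the table. Hence two histories with the same rounded table at $\rho_t$ have values within a factor $e^\theta$, and a zero table gives value zero.

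We next count the rounded tables. Positive entries lie between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$, so each entry has $\Lambda=N^{O(1)}/\theta$ possible values. At an active node, a table is determined by the values of the separator variables that are not open, together with at most $B$ entries. This gives at most $K\Lambda^B$ tables. At an inactive node, the table depends on $x$ only through $\mathbf S_v$, which gives at most $K$ tables.

We enumerate the nonzero tables from the leaves upward, keeping one witness assignment for each. At $v$, try every assignment to the cluster variables of stages at most $\tau(v)$, together with every choice of one table per child. If the result is nonzero, each child's witness agrees with the cluster assignment on their common variables. Different children share only variables of $\chi(v)$, so the witnesses combine into a witness for the result. Conversely, every nonzero $\tilde\mu_v^x$ arises in this way.

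Let $R_t$ be the set of witnesses at $\rho_t$. To find $\mathrm{rep}(x)$, compute $\tilde\mu_{\rho_t}^x$ and look it up. □

If a model has no observations, all its stages are local. Evaluating $V_T$ on $R_T$ by variable elimination and taking the maximum then gives a deterministic $\theta$-approximation of its value.

### Hierarchical Evaluation

Algorithm 1 combines the two reductions. It uses the same $\theta$ in every recursive call. We set $R_0=\{\emptyset\}$, and we read both an empty maximum and the estimate for a certified zero history as $0$.

**Algorithm 1** Eval($\mathcal Q$)

**Require:** a product model $\mathcal Q$ and a precision $\theta$
**Ensure:** an estimate of the value of $\mathcal Q$

```
 1  ℓ ← largest t ≥ 0 such that stages 1,…,t are local
 2  compute R_1,…,R_ℓ
 3  for each x in R_ℓ do
 4      if ℓ = T then W_ℓ(x) ← V_T(x), by variable elimination
 5      else
 6          L ← scenario list for Q|x at the root,
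                 with subtree values from Eval
 7          W_ℓ(x) ← Σ_{(y,ω) in L} ω · Eval(Q|x,y)
 8  for t = ℓ down to 1, and each x in R_{t−1} do
 9      L ← scenario list for Q|x at ρ_t,
             with subtree values from Lemma 4
10      for each (y,ω) in L do R(x,y) ← the set R_t of Q|x,y
11      W_{t−1}(x) ← Σ_{(y,ω) in L} ω · max_{z in R(x,y)} W_t(rep(x,y,z))
12  return W_0(∅)
```

*Proof of Theorem 1.* Apply Lemma 1 and set $\theta=\varepsilon/(3T(r+1))$. We prove the following claim by induction on $j\le r$: on a model with at most $T$ stages and at most $j$ look-ahead stages, Eval can be implemented in time $G^{O(j+1)}$ so that it returns a $3T(j+1)\theta$-approximation with probability at least $3/4$.

*The subproblems are valid.* In line 9, the nodes $v$ satisfy $v\preceq\rho_t$. The earlier stages and $\mathbf O_t$ are fixed in each subtree value, and $\mathbf I_v$ contains no later stage. No observations remain, so Lemmas 2 and 4 supply the required estimates.

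Lines 6 and 7 are reached only if $\ell+1$ is a look-ahead stage. Its observations are fixed in every recursive call. By Lemma 2, each such call has at most $j-1$ look-ahead stages. The error of a successful call is at most $3Tj\theta\le1/2$, so its estimate is within a factor of $2$, as Proposition 1 requires.

*Time and probability.* One invocation builds $G^{O(1)}$ scenario lists. Choose their failure probabilities to sum to at most $1/8$. Each list then requires $G^{O(1)}$ work and subtree values, since $|\Omega_{\mathbf O}|\le K^m$. There are $G^{O(1)}$ recursive calls. Repeat each $O(\log G)$ times and take the median, so that all are accurate with probability at least $7/8$. The running time satisfies $C_j\le G^{O(1)}(1+C_{j-1})$ with $C_{-1}=0$. Thus $C_j\le G^{O(j+1)}$.

*Accuracy.* Suppose nothing fails. If $\ell=T$, then $W_\ell$ is exact. Otherwise, $W_\ell$ is a $(\theta+3Tj\theta)$-approximation of $V_\ell$ on $R_\ell$. Compare line 11 with Eq. (4). The scenario list, the restriction to $R(x,y)$, and the use of rep each add at most $\theta$ to the error. The total is at most $3T\theta$ when $\ell=T$. When $\ell<T$, it is at most

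$$3\ell\theta+\theta+3Tj\theta\le3T(j+1)\theta.$$

This proves the claim. Taking $j=r$ and the median of $O(\log(1/\delta))$ runs gives the estimate in the theorem.

*The strategy.* Put $\theta'=\varepsilon/(3T)$. Applied to $\mathcal Q|x$, the algorithm estimates $V_t(x)$ for any history $x$. There are at most $(T+1)K^m$ histories. Use the median of $O(m\log K+\log(T/\delta))$ runs, and fix one random seed for all calls. With probability at least $1-\delta/2$, this seed gives a $\theta'$-approximation for every history.

At stage $t$, given the history $x$ and the observation $y$, compute the stage-$t$ representatives of $\mathcal Q|x,y$ with precision $\theta'$. Lemma 4 applies because no observation of a stage up to $t$ remains. Choose the representative $z$ with the largest estimate of $V_t(x,y,z)$, or any $z$ if there is none. Then

$$V_t(x,y,z)\ge e^{-3\theta'}\max_{z'}V_t(x,y,z').$$

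Backward induction with Eq. (4) shows that the expected utility is at least $e^{-\varepsilon}\mathrm{MEU}$. A decision $D\in\mathbf D_t$ can recompute $z_1,\dots,z_t$ from $\mathbf O_1,\dots,\mathbf O_t$ and the fixed seed, and then apply $Z_D$ to its private parents. The strategy therefore respects the informational arcs. Allotting failure probability $\delta/2$ to the value estimate completes the proof. □

### Message Passing over Submodel-Trees

*Proof of Corollary 1.* For part 1, find a decomposition of width at most $w$ for each submodel (Bodlaender 1996). Attach a leaf $\{Z_D,D\}\cup\mathrm{pr}(D)$ for each decision with private parents. This gives $K\le k^{w+1+k^w}$, $B\le k^{w+1}$, and $r=0$. For part 2, we have $K\le k^{w+1}$, $B\le k^h$, and $r=0$.

Suppose there are $q$ submodels. Process them from the leaves to the root, and estimate each message entry by Theorem 1 with precision $\varepsilon/(2q)$. A message has at most $k^{w+1}$ entries because its scope lies in a cluster of the receiving submodel. Choose the failure probabilities to sum to at most $\delta$.

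Round each estimate with a further error of at most $\varepsilon/(2q)$. Positive message entries lie between $2^{-N^{O(1)}}$ and $2^{N^{O(1)}}$, so the size parameter of every product model stays polynomial in $N/\varepsilon$. Replacing nonnegative utilities by $\theta$-approximations changes an MEU by a factor of at most $e^\theta$. The errors therefore add along the submodel-tree, to a total of at most $\varepsilon$. Both time bounds follow from Eq. (2).

Finally, a constrained order for a single stage eliminates all hidden variables first. In its elimination tree, the nodes of hidden variables are inactive, and the other clusters contain no hidden variable. Duplicating clusters preserves both facts. Hence $h=0$. □

## Limits of the Decomposition

We now show that Theorem 1 cannot be made exact, that its dependence on $B$ cannot be made polynomial, and that the staging condition cannot be removed. The first two arguments are standard. Krause and Guestrin (2009) prove related counting hardness, and the second construction is due to Park and Darwiche (2004).

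**Theorem 2.** *The following hold for perfect-recall IDs with nonnegative utilities.*

1. *Computing the MEU exactly is #P-hard with one stage, $K=4$, and $B=1$.*
2. *Unless NP = RP, no randomized approximation scheme for one stage runs in time polynomial in $N$, $K$, $B$, and $1/\varepsilon$.*
3. *Consider two stages and binary variables. Unless NP = RP, there is no FPRAS for primal graphs of pathwidth at most $4$, even without hidden variables. For pathwidth at most $7$ and any fixed $0<\alpha<1$, approximating the MEU within a factor $2^{N^{1-\alpha}}$ is NP-hard.*

*Proof.* (1) Observe independent fair bits $O_i$ and then choose a bit $D$. For nonnegative integers $a_i$ and $b$, use the utilities $a_iO_iD$ and $b(1-D)$. The primal graph is a star, and the MEU is $\mathbb E\max(b,\sum_ia_iO_i)$. Increasing $b$ by one raises it by $\Pr[\sum_ia_iO_i\le b]$, which counts knapsack solutions.

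(2) Let binary decisions assign the variables of a CNF formula. A hidden variable selects a uniform clause. A hidden chain carries its index past the decisions, switching to an absorbing state when the clause is satisfied. With utility $1$ in that final state, the MEU is the largest fraction of clauses that can be satisfied. Both $K$ and $B$ are polynomial, and inverse-polynomial precision decides satisfiability.

(3) We reduce from MAX-CUT on a graph without isolated vertices. Number its edges $1,\dots,n$, and let edge $e$ have endpoints $i_e$ and $j_e$. The first stage chooses a bit $x_i$ for each vertex. The second stage observes independent uniform edge indices $A$ and $A'$, and chooses $\zeta\in\{-1,1\}$. The utility is $\zeta\Delta$, where

$$\Delta=(A+x_{i_A})-(A'+x_{j_{A'}}).$$

The best choice of $\zeta$ earns $|\Delta|$. If $A>A'$ then $\Delta\ge0$, and if $A<A'$ then $\Delta\le0$. If $A=A'$, then $|\Delta|$ indicates whether this edge is cut. Hence

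$$\mathbb E|\Delta|=\frac{\mathrm{cut}(x)}{n^2}+\lambda(x),\qquad\lambda(x)=\mathbb E[\mathrm{sign}(A-A')\,\Delta].$$

The function $\lambda$ is affine in $x$, with easily computed coefficients. We cancel it by utility functions on single variables $x_i$.

To encode $A$ with bits, list the edges as $e_1,\dots,e_n$ in order of their endpoints $i_e$. Let $A_l$ indicate that $A\in\{e_1,\dots,e_l\}$, with $A_0=0$. These bits form a Markov chain, and

$$\zeta(A+x_{i_A})=\sum_l\zeta\,(A_l-A_{l-1})(e_l+x_{i_{e_l}}).$$

Encode $A'$ in the same way, ordering the edges by $j_e$. Now sweep through the vertices, keeping $\zeta$, the current $x_i$, and the current bit of each chain. Advancing one chain at a time gives clusters of at most five variables, so the pathwidth is at most $4$.

There are $O(n)$ utility functions, with entries of magnitude $O(n)$. Shift each to be nonnegative. The MEU becomes $C+\mathrm{maxcut}/n^2$ for a known $C=O(n^2)$. An FPRAS would therefore determine the maximum cut.

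To amplify the gap, list the utility functions $U_1,\dots,U_q$ in the order of the sweep, and let $u$ be their largest entry. Following Mauá et al. (2012), replace them by hidden bits $Y_l$ with $Y_0=0$ and

$$\Pr[Y_l=1\mid Y_{l-1},\mathrm{sc}(U_l)]=(1-1/l)\,Y_{l-1}+U_l/(lu),$$

where $\mathrm{sc}(U_l)$ is the scope of $U_l$. Given the original variables, $Y_q=1$ has probability $\sum_lU_l/(qu)$.

Take $R$ independent copies that share the two stages. Pay $1$ if all their final bits equal $1$, computing this conjunction by a hidden chain. Each cluster gains at most three bits, so the pathwidth is at most $7$. As in Lemma 3, the operators factor over the copies, and

$$\mathrm{MEU}=\Big(\frac{C+\mathrm{maxcut}/n^2}{qu}\Big)^R.$$

Consecutive cut sizes give values that differ by a factor of at least $2^{R/(n^2(C+1))}$. The input length is $N\le n^{O(1)}R\log R$. For $R$ a sufficiently large power of $n$, the gap exceeds $(2^{N^{1-\alpha}})^2$. □

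In the pathwidth-$4$ construction, let $\rho_1$ be the end of the path and add a root with cluster $\{\zeta\}$. Definition 1 then fails only because $\mathbf O_2$ meets $\mathbf I_{\rho_1}$. A block of observations may thus extend into the clusters of later stages, as in Example 2, but extending one into an earlier stage already makes approximation hard.

## Conclusion

For nonnegative utilities and bounded domains, bounded ordinary treewidth of the submodels is enough to approximate the MEU within any relative error in randomized polynomial time. The same holds for any number of stages over a staged tree of bounded width with a bounded number of look-ahead stages. These are worst-case results with large exponents, and we report no experiments. It remains open whether the exponential dependence on $r$ is necessary and whether the scheme can be derandomized.

## References

Arenas, M.; Croquevielle, L. A.; Jayaram, R.; and Riveros, C. 2021a. #NFA Admits an FPRAS: Efficient Enumeration, Counting, and Uniform Generation for Logspace Classes. *Journal of the ACM* 68(6).

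Arenas, M.; Croquevielle, L. A.; Jayaram, R.; and Riveros, C. 2021b. When Is Approximate Counting for Conjunctive Queries Tractable? In *Proceedings of STOC*.

Bodlaender, H. L. 1996. A Linear-Time Algorithm for Finding Tree-Decompositions of Small Treewidth. *SIAM Journal on Computing* 25(6).

de Campos, C. P. 2011. New Complexity Results for MAP in Bayesian Networks. In *Proceedings of IJCAI*, 2100–2106.

Hansen, E. A. 2021. An Integrated Approach to Solving Influence Diagrams and Finite-Horizon Partially Observable Decision Processes. *Artificial Intelligence* 294.

Har-Peled, S.; and Mazumdar, S. 2004. On Coresets for k-Means and k-Median Clustering. In *Proceedings of STOC*.

Howard, R. A.; and Matheson, J. E. 1981. Influence Diagrams. *Readings on the Principles and Applications of Decision Analysis*, 721–762.

Jensen, F.; Jensen, F. V.; and Dittmer, S. L. 1994. From Influence Diagrams to Junction Trees. In *Proceedings of UAI*, 367–373.

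Karp, R. M.; Luby, M.; and Madras, N. 1989. Monte-Carlo Approximation Algorithms for Enumeration Problems. *Journal of Algorithms* 10(3).

Kearns, M.; Mansour, Y.; and Ng, A. Y. 2002. A Sparse Sampling Algorithm for Near-Optimal Planning in Large Markov Decision Processes. *Machine Learning* 49.

Krause, A.; and Guestrin, C. 2009. Optimal Value of Information in Graphical Models. *Journal of Artificial Intelligence Research* 35.

Langberg, M.; and Schulman, L. J. 2010. Universal ε-Approximators for Integrals. In *Proceedings of SODA*.

Lauritzen, S. L.; and Nilsson, D. 2001. Representing and Solving Decision Problems with Limited Information. *Management Science* 47(9): 1235–1251.

Lee, J.; Marinescu, R.; and Dechter, R. 2021. Submodel Decomposition Bounds for Influence Diagrams. In *Proceedings of AAAI*.

Lovejoy, W. S. 1991. Computationally Feasible Bounds for Partially Observed Markov Decision Processes. *Operations Research* 39(1).

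Mauá, D. D.; de Campos, C. P.; and Zaffalon, M. 2012. The Complexity of Approximately Solving Influence Diagrams. In *Proceedings of UAI*. arXiv:1210.4890.

Nayyar, A.; Mahajan, A.; and Teneketzis, D. 2013. Decentralized Stochastic Control with Partial History Sharing: A Common Information Approach. *IEEE Transactions on Automatic Control* 58(7).

Park, J. D.; and Darwiche, A. 2004. Complexity Results and Approximation Strategies for MAP Explanations. *Journal of Artificial Intelligence Research* 21.

Parmentier, A.; Cohen, V.; Leclère, V.; Obozinski, G.; and Salmon, J. 2019. Integer Programming on the Junction Tree Polytope for Influence Diagrams. arXiv:1902.07039.

Pralet, C.; Schiex, T.; and Verfaillie, G. 2006. From Influence Diagrams to Multi-operator Cluster DAGs. In *Proceedings of UAI*, 393–400.

Terho, T.; Oliveira, F.; Salo, A.; and Munari, P. 2026. An Efficient Mixed-Integer Linear Programming Formulation for Solving Influence Diagrams. arXiv:2601.08460.
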